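\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{setup}{Setup}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\w{\mathbf{w}}
\def\vb{\overline{\mathbf{v}}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\one{\mathbf{1}}
\def\W{\mathbf{W}}
\def\V{\mathbf{V}}
\def\B{\mathbf{B}}
\def\Pm{\mathbf{P}}
\def\E{\mathbb{E}}
\def\NN{\mathbb{N}}
\def\K{\mathcal{K}}
\def\av{\boldsymbol{\varpi}}

\begin{document}
\title{Convergence of Partial Message Exchange by Nested Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PaME is a decentralized federated learning algorithm in which neighbors
exchange random subsets of their coordinates. The existing proof of its main
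convergence theorem uses eight lemmas and a descent inequality for a merit
function. This paper gives a short proof. All iterates from step $k$ onward
lie in one box, these boxes are nested, and one second-moment computation
shows that their diameters decay geometrically. The convergence theorem and
the linear rate follow directly, without Lipschitz continuity of the
gradients. We also show that the parameter inequality printed with the
original theorem has no solution, and we work under a weaker condition that
can be satisfied. Examples show that the initial penalty must be scaled by a
bound on the gradients, as the original proof does implicitly, and that the
limit can be random and nonstationary.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} decentralized federated learning (DFL), the nodes of a
network train a common model by alternating local gradient steps with
averaging among neighbors. The PaME algorithm of Sha, Zhou, Wang, Kong, and
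Li \cite{pame} lowers the cost of the averaging step. Each node contacts a few
neighbors, receives a random subset of coordinates from each, and averages
every coordinate over the neighbors that sent it. The step size is inversely
proportional to a penalty parameter that grows geometrically.

The main convergence theorem \cite[Theorem 4]{pame} asserts that the local
models reach consensus, that their average converges in $L^2$, and that the
objective and two merit functions have a common limit. A linear rate is given
in \cite[Theorem 5]{pame}. The proof treats PaME as a descent method. We show
that descent is not needed. Averaging never enlarges the range of a
coordinate, and the gradient steps after time $k$ have a geometrically small
total length. The current range, padded by that length, therefore traps the
whole future of the algorithm, and it only remains to estimate its size.

\subsection{Related Work}
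The only earlier proof for PaME that we know is the one in \cite{pame}. The
tools used here are standard in the study of consensus, and we group them by
their role.

\subsubsection{Monotone Ranges}
The monotonicity of the largest and smallest states under averaging underlies
classical agreement results \cite{tba}. Moreau \cite{moreau} used the convex
hull of the states as a set-valued Lyapunov function, and our boxes are a
padded version of that idea. Passing from convergence in mean to almost sure
consensus by monotonicity appears in \cite{song}.

\subsubsection{Random Averaging}
One-step contraction in mean square is the usual approach to randomized gossip
\cite{boyd}. Fagnani and Zampieri treated schemes that do not preserve the
average \cite{fz08}, including packet loss \cite{fz09}. Computing a second
moment by conditioning on the number of received messages is done in
\cite{el} and in \cite[Lemmas 1 and 5]{pame}.

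\subsubsection{Gradient Steps as Perturbations}
Viewing the local step as a perturbation of averaging goes back at least to
\cite{tba,no}, and absorbing summable errors by adding their tail is a common
device. Summability of the steps is used in \cite[Lemma 3]{pame} to prove
boundedness. Our Lemma~\ref{lem:box} refines that induction so that it also
produces the limit.

\begin{table}[t]
\centering
\caption{The two proofs. Lemmas of \cite{pame} are in its Supplemental Material.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Task & Proof in \cite{pame} & This paper\\ \hline
Boundedness & Lemma 3 & Lemma \ref{lem:box} (nested boxes)\\
One exchange & Lemmas 1, 4, 5 & Lemma \ref{lem:mix} (one identity)\\
Decay of disagreement & Lemma 6 & Lemma \ref{lem:diam} (one geometric sum)\\
Distance between $\w_i^k$ and $\vb_i^k$ & Lemma 2 & both lie in the box\\
Vanishing increments & Theorem 3, Lemma 7 & successive iterates lie in the box\\
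Limit and rate & Lemma 8 & the limit lies in every box\\ \hline
\end{tabular}
\end{table}

\subsection{Contributions}
\textit{a) A short proof:} All conclusions of \cite[Theorem 4]{pame}, together
with the linear rate, follow from three elementary lemmas; see
Table~\ref{tab:compare}. We use no descent inequality, no Cauchy argument in
$L^2$, and no result of \cite{pame}.

\textit{b) A stronger statement:} The gradients need not be locally Lipschitz,
the convergence also holds almost surely, and the mean-square rate improves
from $O(\gamma^{-k})$ to $O(\rho^{2k})$ with $\rho^2<1/\gamma$.

\textit{c) Hypotheses that can be met:} The inequality in item 4) of
\cite[Setup 1]{pame} has no solution, so Theorems 3--6 of \cite{pame} are
vacuously true as printed. Our proof does not exploit this. It works under a
condition that is implied both by that inequality and by the satisfiable one
which the original proof actually uses.

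\textit{d) Limits of the result:} Once the hypotheses can be met, three points
in \cite{pame} need correction. The constant $\varepsilon$ must bound the batch
gradients, which is how the original proof uses it. The mean-square rate must
be measured from the random limit, not from its expectation. Finally, the
stationarity claim of \cite[Theorem 6]{pame} becomes false, and we do not
assert it. Counterexamples establish all three points.

\subsection{Organization}
Section~\ref{sec:pre} fixes the model and Section~\ref{sec:alg} recalls the
algorithm. The results are stated in Section~\ref{sec:theory}, the
counterexamples follow in Section~\ref{sec:ex}, and Section~\ref{sec:con}
concludes. The proofs are in the Supplemental Material, where Parts A--D
contain the entire convergence argument.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $[m]:=\{1,\dots,m\}$ and use $\|\cdot\|$, $\|\cdot\|_\infty$, and
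$\|\cdot\|_F$ for the Euclidean, maximum, and Frobenius norms. The all-ones
vector is $\one$, and $\Pm:=\mathbf I-\one\one^\top/m$ is the orthogonal
projection that subtracts the mean from a vector in $\mathbb R^m$. A box is a
product of compact intervals, for instance
$\NN(\delta):=[-\delta,\delta]^n$. Constants in $O(\cdot)$ are deterministic
and independent of $k$.

\subsection{Decentralized Federated Learning}
There are $m\ge2$ nodes on a connected undirected graph, and $N_i$ is the set
of neighbors of node $i$. The objective is $f:=\sum_{i=1}^m f_i$, where
$f_i:\mathbb R^n\to\mathbb R$ is the continuously differentiable loss on the
dataset $\mathcal D_i$. The gradient computed from a batch
$\mathcal B\subseteq\mathcal D_i$ is $\nabla f_i(\cdot\,;\mathcal B)$. As in
\cite{pame}, the batch gradients are uniformly bounded on bounded sets. This
is automatic for finite datasets with continuously differentiable batch
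losses.

\section{DFL via Partial Message Exchange}\label{sec:alg}
\subsection{Algorithm Design}
We describe PaME with the common parameters used in its analysis
\cite[Setup 1]{pame}. Fix a period $k_0\ge1$, a factor $\gamma>1$, and
$\sigma^0>0$. Put $\K:=\{0,k_0,2k_0,\dots\}$ and $\sigma^k:=\sigma^0\gamma^k$.
Node $i$ has a participation rate $\nu_i\in(0,1]$ and contacts
$t_i:=\lfloor\nu_i|N_i|\rfloor\ge1$ neighbors. It starts from
$\w_i^0=\mathbf 0$. At step $k$ it forms an aggregate $\vb_i^k$, picks a batch
$\mathcal B_i^k$, and sets
\begin{equation}\label{update}
\w_i^{k+1}=\vb_i^k-\frac{\nabla f_i(\vb_i^k;\mathcal B_i^k)}{\sigma^kt_i}.
\end{equation}
For $k\notin\K$ the aggregate is $\vb_i^k=\w_i^k$.

\subsection{Partial Message Exchange}
For $k\in\K$, node $i$ selects a set $N_i^k\subseteq N_i$ of size $t_i$. Each
$j\in N_i^k$ sends the entries of $\w_j^k$ indexed by a set
$T_j^k\subseteq[n]$ of size $s$. The senders of coordinate $\ell$ form the set
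$S_{i\ell}^k:=\{j\in N_i^k:\ell\in T_j^k\}$, and
\begin{equation}\label{pme}
\overline v_{i\ell}^k=
\begin{cases}
|S_{i\ell}^k|^{-1}\sum_{j\in S_{i\ell}^k}w_{j\ell}^k,
 &\text{if } S_{i\ell}^k\ne\emptyset,\\[1ex]
w_{i\ell}^k,&\text{otherwise}.
\end{cases}
\end{equation}
A transmitted zero counts as received, following \cite[Section III-B]{pame}.

\section{Theoretical Analysis}\label{sec:theory}
\subsection{Assumptions and Setup}
Define $\B\in\mathbb R^{m\times m}$ by $B_{ji}:=1/|N_i|$ if $j\in N_i$ and
$B_{ji}:=0$ otherwise. Of the two assumptions in \cite{pame}, we keep only the
one on the network.

\begin{assumption}\label{ass}
The matrix $\B$ is doubly stochastic, and its eigenvalues
$\lambda_1\ge\dots\ge\lambda_m$ satisfy
$\zeta:=\max\{|\lambda_2|,|\lambda_m|\}<1$.
\end{assumption}

This forces all nodes to have the same degree $d\ge2$ (see Part A). Let
$p:=s/n\in(0,1)$ and put
\[
\pi_{ir}:=\binom{t_i}{r}p^r(1-p)^{t_i-r}\quad(0\le r\le t_i),\qquad
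\tau_r:=\frac{d-r}{r(d-1)}\in[0,1]\quad(1\le r\le d).
\]
The three nonnegative numbers
\[
q_i:=\pi_{i0},\qquad a_i:=\sum_{r=1}^{t_i}\pi_{ir}\tau_r,\qquad
b_i:=\sum_{r=1}^{t_i}\pi_{ir}(1-\tau_r)
\]
add up to one. They determine the mixing factor
\begin{equation}\label{theta}
\theta:=\max_i\Big(q_i+\frac1d\sum_{j\in N_i}a_j\Big)+\zeta^2\max_i b_i.
\end{equation}

\begin{setup}\label{setup}
The sampling and the parameters obey the following rules.
\begin{itemize}
\item[1)] For $k\in\K$ and given the past, $N_i^k$ is a uniform $t_i$-subset
of $N_i$. Given also $N_i^k$, the sets $T_j^k$, $j\in N_i^k$, are independent
uniform $s$-subsets of $[n]$. The batches may have any distribution.
\item[2)] For some $\delta>0$, with $t_{\min}:=\min_it_i$,
\begin{equation}\label{sigma}
\sigma^0\ge\frac{\varepsilon\gamma}{(\gamma-1)\delta t_{\min}},\qquad
\varepsilon:=\sup\big\{\|\nabla f_i(\w;\mathcal B)\|_\infty:
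i\in[m],\ \mathcal B\subseteq\mathcal D_i,\ \w\in\NN(2\delta)\big\}.
\end{equation}
\item[3)] The factor $\gamma>1$ satisfies
\begin{equation}\label{cond}
\theta\gamma^{k_0}<1.
\end{equation}
\end{itemize}
\end{setup}

Item 1) is the sampling model analyzed in \cite{pame}. Item 2) is the lower
bound on $\sigma^0$ from \cite{pame}, without the further requirement
$\sigma^0\ge4\alpha_{\max}$, where $\alpha_{\max}$ is the largest Lipschitz
constant of the $\nabla f_i$ on $\NN(2\delta)$.

\begin{remark}\label{rem:eps}
The displayed definition of $\varepsilon$ in \cite{pame} takes the supremum of
the difference of two batch gradients. The proofs of Lemmas 3, 6, and 7 there
use it as a bound on a single gradient, which is the meaning adopted in
\eqref{sigma}. Example~\ref{ex:eps} shows that a bound on differences is not
enough.
\end{remark}

In place of \eqref{cond}, Sha et al. require $\zeta<\gamma^{-k_0/2}$ and
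\begin{equation}\label{printed}
(1-p)^{t_i}(1+\zeta)^2+2p\sum_{j\in N_i}\nu_j<(\gamma^{-k_0/2}-\zeta)^2,
\qquad i\in[m].
\end{equation}
Their proof uses \eqref{printed} only to obtain, in \cite[Lemma 4]{pame}, the
inequality
\begin{equation}\label{used}
\zeta+\sqrt{C_1}<\gamma^{-k_0/2}.
\end{equation}
In our notation, and with $0/0:=0$, their constant is
\[
C_1=\max_i\Big(q_i(1+\zeta)^2+\frac1d\sum_{j\in N_i}a_j'\Big),\qquad
a_j':=\sum_{r=1}^{t_j}\pi_{jr}\Big(\frac{t_j-r}{r(t_j-1)}+\tau_{t_j}\Big).
\]
The next result compares these conditions. It plays no part in the
convergence proof.

\begin{proposition}\label{prop}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[1)] If $\zeta<\gamma^{-k_0/2}$, then each of \eqref{printed} and
\eqref{used} implies \eqref{cond}.
\item[2)] No parameters with $\zeta<\gamma^{-k_0/2}<1$ satisfy \eqref{printed}.
\item[3)] If $t_1=\dots=t_m\ge2$, then $\theta<1$ for every $p\in(0,1)$, so
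\eqref{cond} holds for all $\gamma$ close enough to $1$.
\end{itemize}
\end{proposition}

\subsection{Sequence Convergence}
Let $\W^k:=(\w_1^k,\dots,\w_m^k)$, $\V^k:=(\vb_1^k,\dots,\vb_m^k)$, and
$\av^k:=\frac1m\sum_i\w_i^k$. Write $\Delta\w_i^k:=\w_i^k-\w_i^{k-1}$ and
$\Delta\vb_i^k:=\vb_i^k-\vb_i^{k-1}$. The merit functions of \cite{pame} are
\[
H^k:=\E\sum_{i=1}^m\Big(f_i(\w_i^k)+\frac{\sigma^kt_i}{2}\|\w_i^k-\vb_i^k\|^2\Big),
\qquad \widetilde H^k:=H^k+C\gamma^{-k}+D\eta^{-k}.
\]
Here $C,D\ge0$ and $\eta>1$ may be any constants. The following theorem
contains every conclusion of \cite[Theorem 4]{pame}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} and Setup~\ref{setup}, all $\w_i^k$ and $\vb_i^k$
lie in $\NN(\delta)$, and there is a random vector $\av^\infty\in\NN(\delta)$
with the following properties as $k\to\infty$.
\begin{itemize}
\item[1)] For each $i$, the quantities $\E\|\Delta\w_i^k\|$,
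$\E\|\Delta\vb_i^k\|$, and $\E\|\w_i^k-\vb_i^k\|$ tend to zero.
\item[2)] $\av^k\to\av^\infty$ in $L^2$ and almost surely, and
$\E\av^k\to\E\av^\infty$. Both $\E\W^k$ and $\E\V^k$ tend to
$\W^\infty:=(\E\av^\infty,\dots,\E\av^\infty)$.
\item[3)] $H^k$, $\widetilde H^k$, and $\E f(\av^k)$ all tend to
$\E f(\av^\infty)$.
\end{itemize}
\end{theorem}

\subsection{Convergence Rate}
By \eqref{cond} and $\gamma>1$, we can fix a number $\rho$ with
\begin{equation}\label{rho}
\max\{\theta^{1/(2k_0)},\gamma^{-1}\}<\rho<\gamma^{-1/2}.
\end{equation}
Let $\boldsymbol\Pi^\infty:=(\av^\infty,\dots,\av^\infty)$, so that
$\W^\infty=\E\boldsymbol\Pi^\infty$.

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass} and Setup~\ref{setup},
\begin{align*}
\E\|\W^k-\boldsymbol\Pi^\infty\|_F^2+\E\|\V^k-\boldsymbol\Pi^\infty\|_F^2
 &=O(\rho^{2k})=o(\gamma^{-k}),\\
\|\E\W^k-\W^\infty\|_F^2+\|\E\V^k-\W^\infty\|_F^2
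 &=O(\rho^{2k})=o(\gamma^{-k}),\\
\E|f(\av^k)-f(\av^\infty)|&=O(\rho^k)=o(\gamma^{-k/2}).
\end{align*}
\end{theorem}

In \cite[Theorem 5]{pame}, the first estimate is printed with $\W^\infty$ in
place of $\boldsymbol\Pi^\infty$, although the argument given there concerns
the random limit. The two versions agree when $\av^\infty$ is deterministic.
Otherwise the printed one fails, as in Example~\ref{ex:limit}.

\section{Examples}\label{sec:ex}
Both examples use the triangle graph with $t_i=d=2$, $k_0=1$, $n=10$, $s=9$,
and $\gamma\in(1,1.1]$. Here $\zeta=1/2$, $\theta=0.3925$, and $C_1=0.45^2$,
so Assumption~\ref{ass}, \eqref{cond}, and \eqref{used} all hold. The step
size is $\omega_k:=1/(2\sigma^k)$.

\begin{example}[A random, nonstationary limit]\label{ex:limit}
Each node has two samples with losses $\frac12\|\w-z\one\|^2$, $z\in\{2,4\}$,
and $f_i$ is their mean. Each batch is one uniform sample $z_i^k$, drawn
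independently of all other choices. Take any $\delta>0$ and any $\sigma^0$
satisfying \eqref{sigma}. Since $\varepsilon=2\delta+4$, we have
$\sigma^0>\gamma/(\gamma-1)\ge11$. Hence $\sum_k\omega_k<1/2$, and
$\sigma^0\ge4\alpha_{\max}=4$ holds as well. The update is
\[
\w_i^{k+1}=(1-\omega_k)\vb_i^k+\omega_kz_i^k\one.
\]
By induction, the entries of $\W^k$ lie in
$[0,4\sum_{j<k}\omega_j]\subseteq[0,2]$. As
$\nabla f(\w)=3(\w-3\cdot\one)$, it follows that
\[
\|\nabla f(\av^k)\|^2\ge90\quad\text{for all }k,\qquad
\|\nabla f(\av^\infty)\|^2\ge90.
\]
This bound is uniform in $\delta$ and $\gamma$. Stationarity therefore fails
even if $\gamma$ tends to $1$ with the number of iterations, as proposed for
\cite[Theorem 6]{pame}.

Next, change the three samples at step $0$ from all $2$ to all $4$, keeping
every other random choice. Since \eqref{pme} commutes with adding a constant,
each entry of $\av^\infty$ increases by
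$2\omega_0\prod_{k\ge1}(1-\omega_k)>0$. Both initial outcomes have probability
$1/8$ and are independent of the other choices, so $\av^\infty$ is not almost
surely constant. Consequently
$\E\|\W^k-\W^\infty\|_F^2\to3\,\E\|\av^\infty-\E\av^\infty\|^2>0$.
\end{example}

\begin{example}[Gradient differences do not suffice]\label{ex:eps}
Each node has one sample, with $f_i(\w)=\sum_\ell(w_\ell^4/4-9600w_\ell)$.
There is only one nonempty batch, so differences of batch gradients vanish.
For $\delta=1$ we have $\alpha_{\max}=12$, and defining $\varepsilon$ by
differences would permit $\sigma^0=48$. All entries of $\W^k$ then equal one
number $u_k$, with $u_1=100$ and $u_{k+1}=u_k-\omega_k(u_k^3-9600)$. If
$|u_k|\ge100$ and $\omega_ku_k^2\ge4$, then
$|u_{k+1}|\ge4|u_k|-|u_k|-100\ge2|u_k|$, and both conditions hold again at
step $k+1$. They hold at $k=1$, so the iterates diverge.
\end{example}

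\section{Conclusion}\label{sec:con}
PaME converges linearly because averaging contracts disagreement and the step
sizes decay geometrically. Nested boxes turn these two facts into a short
proof, in which the losses enter only through a local bound on their
gradients. The same decay limits how far the iterates can travel, so a
guarantee of stationarity would require a different choice of the penalties.

\section*{Supplemental Material: Proofs of the Results in Section IV}

\subsection*{A. Some Facts}
The row sums of $\B$ give $\sum_{j\in N_i}1/|N_j|=1$. If node $i$ has the
maximum degree $d$, then each of these $d$ terms is at least $1/d$, so all its
neighbors have degree $d$. By connectivity the graph is $d$-regular. Thus $\B$
is symmetric, and
\begin{equation}\label{gap}
\|\B\x\|\le\zeta\|\x\|\qquad\text{whenever }\one^\top\x=0.
\end{equation}
Moreover $d\ge2$, since for $d=1$ the matrix $\B$ is a permutation matrix and
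$\zeta=1$.

We treat one coordinate $\ell\in[n]$ at a time and write
\[
\x^k:=(w_{1\ell}^k,\dots,w_{m\ell}^k)^\top,\qquad
\y^k:=(\overline v_{1\ell}^k,\dots,\overline v_{m\ell}^k)^\top.
\]
Each entry of $\y^k$ is an average of entries of $\x^k$, so
\begin{equation}\label{range}
\min_jx_j^k\le y_i^k\le\max_jx_j^k.
\end{equation}
With $\delta_k:=\delta\gamma^{-k}$, define the random box and its Euclidean
diameter
\[
Q^k:=\prod_{\ell=1}^n\Big[\min_iw_{i\ell}^k-\delta_k,\
\max_iw_{i\ell}^k+\delta_k\Big],\qquad R_k:=\operatorname{diam}Q^k.
\]
This box contains $\av^k$, every $\w_i^k$, and, by \eqref{range}, every
$\vb_i^k$.

\subsection*{B. Key Lemmas}
Assumption~\ref{ass} and Setup~\ref{setup} are in force throughout.

\begin{lemma}\label{lem:box}
On every sample path, $\NN(\delta)=Q^0\supseteq Q^1\supseteq\cdots$ and
$\|\x^{k+1}-\y^k\|_\infty\le\delta_k-\delta_{k+1}$ for all $k$.
\end{lemma}
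\begin{proof}
Since $\W^0=\mathbf 0$, we have $Q^0=\NN(\delta)$. Suppose that
$Q^k\subseteq\NN(\delta)$. Then every $\vb_i^k$ lies in $\NN(\delta)$, so
\eqref{update} and \eqref{sigma} give
\[
\|\x^{k+1}-\y^k\|_\infty\le\frac{\varepsilon}{\sigma^0\gamma^kt_{\min}}
\le\frac{\delta(\gamma-1)}{\gamma^{k+1}}=\delta_k-\delta_{k+1}.
\]
By \eqref{range}, $\max_ix_i^{k+1}+\delta_{k+1}\le\max_ix_i^k+\delta_k$, and
symmetrically for the minimum. Hence $Q^{k+1}\subseteq Q^k$, which completes
the induction.
\end{proof}

\begin{lemma}\label{lem:mix}
For $k\in\K$, we have $\E\|\Pm\y^k\|^2\le\theta\,\E\|\Pm\x^k\|^2$.
\end{lemma}
\begin{proof}
Condition on the past and drop the index $k$. Adding a multiple of $\one$ to
$\x$ adds the same vector to $\y$, so we may assume that $\x=\Pm\x$. Fix $i$
and let
\[
S:=S_{i\ell}^k,\qquad \mu_i:=(\B\x)_i=\frac1d\sum_{j\in N_i}x_j,\qquad
z_j:=x_j-\mu_i\quad(j\in N_i).
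\]
The set $S$ has size $r$ with probability $\pi_{ir}$. Given $|S|=r\ge1$, it is
by symmetry a uniform $r$-subset of $N_i$, so $y_i$ has conditional mean
$\mu_i$. Since $\sum_jz_j=0$, we have $\sum_{j\ne j'}z_jz_{j'}=-\sum_jz_j^2$.
The conditional variance of $y_i$ is therefore
\[
\frac1{r^2}\Big(\frac rd-\frac{r(r-1)}{d(d-1)}\Big)\sum_{j\in N_i}z_j^2
=\tau_r\Big(\frac1d\sum_{j\in N_i}x_j^2-\mu_i^2\Big).
\]
If $S=\emptyset$, then $y_i=x_i$. Averaging over $r$ gives the identity
\[
\E y_i^2=q_ix_i^2+\frac{a_i}{d}\sum_{j\in N_i}x_j^2+b_i\mu_i^2.
\]
Sum over $i$, using that the graph is undirected. By \eqref{gap} and
\eqref{theta},
\[
\E\|\Pm\y\|^2\le\E\|\y\|^2
=\sum_{i=1}^m\Big(q_i+\frac1d\sum_{j\in N_i}a_j\Big)x_i^2
+\sum_{i=1}^mb_i(\B\x)_i^2\le\theta\|\x\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:diam}
With $\rho$ as in \eqref{rho}, $\E R_k^2=O(\rho^{2k})$, and hence
$\E R_k=O(\rho^k)$.
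\end{lemma}
\begin{proof}
Let $e_k:=(\E\|\Pm\x^k\|^2)^{1/2}$, so that $e_0=0$. Recall that $\y^k=\x^k$
for $k\notin\K$ and that $\sqrt\theta\le\rho^{k_0}$. Lemmas~\ref{lem:box} and
\ref{lem:mix} and the triangle inequality in $L^2$ give
\[
e_{k+1}\le\chi_ke_k+\sqrt m\,\delta\gamma^{-k},\qquad
\chi_k:=\begin{cases}\rho^{k_0},&k\in\K,\\1,&k\notin\K.\end{cases}
\]
For $j<k$, at least $(k-j-k_0)/k_0$ of the integers strictly between $j$ and
$k$ belong to $\K$. Since $\rho<1<\rho\gamma$,
\[
e_k\le\sqrt m\,\delta\sum_{j=0}^{k-1}\rho^{k-j-k_0}\gamma^{-j}
\le\frac{\sqrt m\,\delta\,\rho^{k-k_0}}{1-(\rho\gamma)^{-1}}.
\]
The $\ell$th side of $Q^k$ has length at most $2\|\Pm\x^k\|+2\delta_k$, and
$\delta_k\le\delta\rho^k$. Its mean square is thus $O(\rho^{2k})$. Summing
over the $n$ sides proves the claim.
\end{proof}

\subsection*{C. Proof of Theorem \ref{thm:main}}
By Lemma~\ref{lem:box}, all iterates lie in $\NN(\delta)$, and the upper
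corner of $Q^k$ is bounded and coordinatewise nonincreasing. Let $\av^\infty$
be its limit. This is a random vector that lies in every $Q^k$. Hence
\begin{equation}\label{key}
\text{any two of the points }\w_i^j,\ \vb_i^j,\ \av^j,\ \av^\infty\quad
(i\in[m],\ j\ge k)\quad\text{are within distance }R_k.
\end{equation}

1) By \eqref{key}, each of $\|\Delta\w_i^{k+1}\|$, $\|\Delta\vb_i^{k+1}\|$,
and $\|\w_i^k-\vb_i^k\|$ is at most $R_k$, and $\E R_k\to0$ by
Lemma~\ref{lem:diam}.

2) By \eqref{key} and Lemma~\ref{lem:diam}, the vectors $\av^k$, $\w_i^k$, and
$\vb_i^k$ tend to $\av^\infty$ in $L^2$, so their expectations tend to
$\E\av^\infty$. As $R_k$ is nonincreasing and $\E R_k\to0$, we also have
$R_k\to0$ almost surely.

3) Each $f_i$ is continuously differentiable, so the $f_i$ have a common
Lipschitz constant $L$ on $\NN(\delta)$. By \eqref{key}, $t_i\le d$, and
$\rho<\gamma\rho^2$,
\begin{align}
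\E|f(\av^k)-f(\av^\infty)|&\le mL\,\E R_k=O(\rho^k),\label{fval}\\
|H^k-\E f(\av^\infty)|&\le mL\,\E R_k+\tfrac12md\,\sigma^0\gamma^k\,\E R_k^2
=O\big((\gamma\rho^2)^k\big).\label{hval}
\end{align}
Both bounds tend to zero because $\gamma\rho^2<1$. Finally,
$\widetilde H^k-H^k\to0$ by definition.\qed

\subsection*{D. Proof of Theorem \ref{thm:rate}}
By \eqref{key}, both $\|\W^k-\boldsymbol\Pi^\infty\|_F^2$ and
$\|\V^k-\boldsymbol\Pi^\infty\|_F^2$ are at most $mR_k^2$, so
Lemma~\ref{lem:diam} gives the first estimate. The second follows by Jensen's
inequality, and the third is \eqref{fval}.\qed

\begin{remark}
The descent inequality of \cite[Theorem 3]{pame} can now be recovered, with
different constants. Let $\eta:=1/(\gamma\rho^2)$ and
$G_k:=\E\sum_i\frac{\sigma^kt_i}{8}
(\|\Delta\w_i^{k+1}\|^2+\|\Delta\vb_i^{k+1}\|^2)$. By \eqref{key},
Lemma~\ref{lem:diam}, and \eqref{hval}, there is $M>0$ with
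$G_k+H^{k+1}-H^k\le M\eta^{-k}$ for all $k$. Thus
$\widetilde H^k-\widetilde H^{k+1}\ge G_k$ whenever $C\ge0$ and
$D\ge M\eta/(\eta-1)$.
\end{remark}

\subsection*{E. Proof of Proposition \ref{prop}}
Put $g:=\gamma^{-k_0/2}$. We use $t_j\le\nu_jd$ and Bernoulli's inequality
$q_j\ge1-pt_j$.

1) Since $a_j\le1-q_j\le p\nu_jd$ and $b_i\le1$, condition \eqref{printed}
gives
\[
\theta\le\max_i\Big(q_i+p\sum_{j\in N_i}\nu_j\Big)+\zeta^2
<(g-\zeta)^2+\zeta^2\le g^2.
\]
For \eqref{used}, note that if $1\le r\le t\le d$, then
\[
\tau_r-\tau_t=\frac{d}{d-1}\cdot\frac{t-r}{rt}\le\frac{t-r}{r(t-1)},
\]
where both sides vanish for $t=1$. Hence $a_j\le a_j'$, and
$\theta\le C_1+\zeta^2\le(\sqrt{C_1}+\zeta)^2<g^2$.

2) Choose $i$ with $t_i=t_{\min}$. Then
$\sum_{j\in N_i}\nu_j\ge\sum_{j\in N_i}t_j/d\ge t_{\min}$. The left side of
\eqref{printed} is therefore at least $1-pt_{\min}+2pt_{\min}>1$, while the
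right side is less than $1$.

3) In this case $q_i,a_i,b_i$ do not depend on $i$, so
$\theta=1-(1-\zeta^2)b_1$. Moreover $b_1\ge\pi_{12}(1-\tau_2)>0$.\qed

\end{document}
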